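# Optimal Linear Convergence in Generalized Nash Equilibrium Problems With Time-Varying Inequality Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study strongly monotone, Lipschitz games whose costs and affine inequality constraints change while the agents iterate. Let $\kappa$ and $\chi$ bound the condition numbers of the pseudogradients and of the constraint matrices, and let $\theta\in[0,1]$ bound the average speed of the matrices. For full row rank constraints, we give a semi-decentralized method whose transient halves every $O(H)$ steps and whose tracking error is $O(H)$ times the drift of the primal-dual equilibrium, where $H=\kappa\chi+\theta\chi^2$. In high dimension, both orders are optimal among deterministic first-order methods with a bounded number of queries per step. If the pseudogradients are affine, or the stepsize is reduced, the method is also contractive over blocks of steps in which the matrix changes little, in one fixed diagonal norm. Full rank can be relaxed to uniform independence of the nearly active constraints, which admits polyhedral local constraints. In that case the drift must be small, the speed also counts changes of the slacks, and the rate depends on the initial error.**

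***Index Terms*—Generalized Nash equilibrium problems, linear convergence, time-varying constraints, lower bounds.**

## I. Introduction

In a generalized Nash equilibrium problem (GNEP), selfish agents compete for shared resources. Primal-dual methods are attractive for these problems because they replace the projection onto the joint feasible set with a price update. When the game changes during operation, their linear rate determines how closely they can follow the equilibrium.

Franci and Bianchi [1], building on [2], proved that a forward-backward (FB) iteration is contractive for a fixed strongly monotone game with full row rank inequality constraints. The bound in [1, Theorem 2] needs at least order $\kappa^2+\chi^2$ steps to halve the error, and it holds in a norm that depends on the constraint matrix. Local constraints and time-varying coupling constraints are left open there. The earlier tracking results of [3] concern equality constraints with a fixed matrix. Dual regularization [4] handles more general changes, but it moves the point being tracked.

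Faster rates are known in neighboring settings. For fixed strongly convex minimization problems, the optimal order is $\sqrt\kappa\chi$, with equality constraints [5] and with full rank inequalities [6]; see also [7]. The predictor-corrector method of [8], [9] contracts in a diagonal norm under full rank. Its analysis relies on a contractive gradient step, which for games again leads to $\kappa^2+\chi^2$. For variational inequalities with consensus constraints, the optimal orders are $\kappa\chi$ on fixed networks and $\kappa\chi^2$ on time-varying ones [10]. The closest interpolation result is [12], where averaging over a network that stays fixed for $1/\theta$ rounds at a time takes $O(\chi+\theta\chi^2)$ rounds per halving. These consensus results have no inequality constraints, and they do not measure variation through the multipliers.

*Contributions:* We determine how the best linear rate depends on the speed of the constraints.

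- Under full rank, we achieve the order $H=\kappa\chi+\theta\chi^2$ for both convergence and tracking (Theorem 3). Arbitrary switching is the case $\theta=1$. Contractivity is retained for affine pseudogradients, or with a smaller stepsize (Theorem 2).
- The convergence and tracking results extend to constraints whose nearly active rows are uniformly independent, for small drift and with a rate depending on the initial error. This allows local boxes and bounded feasible sets.
- In high dimension, no deterministic first-order method with a bounded number of queries per step improves the order $H$ (Theorem 5). Thus time variation leaves the order unchanged exactly when $\theta=O(\kappa/\chi)$.

The static order $\kappa\chi$ is the one suggested by [5], [6], [10]; the main novelty is the sharp additive term $\theta\chi^2$. Our method combines the predictor-corrector step [8], [9], an extragradient evaluation [13], and an anchored extrapolation. It restarts from a convex combination, an idea used for accelerated minimization in [14]. The proof follows [1], [2] in combining two partial estimates. For fixed polyhedral problems, linear convergence with less explicit constants is classical [11].

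*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\omega\|_\Psi^2=\omega^\top\Psi\omega$. The projection onto $\mathbb R^m_{\ge0}$ is $\mathrm{proj}_+$, and $\mathrm N_+$ is the normal cone of this set. We use $1/0=\infty$ and $1/\infty=0$. Standing Assumptions are always in force; other assumptions are invoked explicitly.

## II. Problem Description

### A. Time-Varying Generalized Nash Equilibrium Problem

At time $k\in\mathbb N$, each agent $i\in\{1,\dots,N\}$ faces the problem

$$\min_{x_i\in\mathbb R^{n_i}}J_{i,k}(x_i,x_{-i})\quad\text{s.t.}\quad A_kx\le b_k, \tag{1}$$

where $A_k\in\mathbb R^{m\times n}$. Polyhedral local constraints are included as rows of $A_k$. The pseudogradient is $F_k=\mathrm{col}((\nabla_{x_i}J_{i,k})_i)$.

**Standing Assumption 1 (Convexity):** All feasible sets are nonempty. Each $J_{i,k}$ is continuous, and is convex and continuously differentiable in $x_i$. □

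**Standing Assumption 2 (Uniform bounds):** Each $F_k$ is $\mu$-strongly monotone and $\ell$-Lipschitz, and $\|A_k\|\le L$. □

Each game then has a unique variational equilibrium $x_k^\star$. Since the constraints are affine, it has a multiplier $\lambda_k^\star$ [15]:

$$F_k(x_k^\star)+A_k^\top\lambda_k^\star=0,\qquad 0\le\lambda_k^\star\perp s_k:=b_k-A_kx_k^\star\ge0. \tag{2}$$

**Standing Assumption 3 (Nearly active constraints):** There are $\sigma\in(0,L]$ and $\bar s\in(0,\infty]$ such that, for all $k$, $\|A_k^\top\lambda\|\ge\sigma\|\lambda\|$ whenever $\lambda$ is supported on $\mathcal J_k:=\{j:[s_k]_j<\bar s\}$. □

The case $\bar s=\infty$ is the full rank condition of [1]. For a fixed game, suitable $\sigma,\bar s$ exist as soon as the rows active at the equilibrium are independent, even if $m>n$. In all cases $\omega_k^\star=(x_k^\star,\lambda_k^\star)$ is unique. Define

$$\kappa=\frac\ell\mu,\quad\chi=\frac L\sigma,\quad w=\frac{\sigma^2}{\ell^2},\quad\Psi=\mathrm{diag}(I_n,wI_m),\quad r=\frac{\kappa\bar s}{\chi L}.$$

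We measure the change of the constraints by

$$v_k=\min\left\{1,\ \frac{\|A_{k+1}-A_k\|}{\sigma}+\frac{\|s_{k+1}-s_k\|_\infty}{\bar s}\right\}.$$

**Assumption 1 (Speed and drift):** There are $\theta\in[0,1]$ and $\delta\ge0$ such that, for all $k<k'$,

$$\sum_{j=k}^{k'-1}v_j\le1+\theta(k'-k),\qquad\|\omega_{k+1}^\star-\omega_k^\star\|_\Psi\le\delta. \tag{3}$$

We write $H=\kappa\chi+\theta\chi^2$. □

The speed bound, i.e., the first inequality, always holds with $\theta=1$. Under full rank it involves only the matrices. It then allows jumps of any size every $\lceil1/\theta\rceil$ steps, or increments of norm $\theta\sigma$ at every step.

*Remark 1:* The stepsize condition of [1] does not ensure stability under switching. Take $A_k=(-1)^k$, $b_k=0$, $F_k(x)=x-A_k$, so that $\omega_k^\star=(0,1)$. Near this point, the FB iteration with stepsizes $\alpha,\beta$ acts on $(x,A_k(\lambda-1))$ through

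$$\Gamma=\begin{bmatrix}1-\alpha&-\alpha\\-\beta(1-2\alpha)&2\alpha\beta-1\end{bmatrix}.$$

As $\det(I-\Gamma)=\alpha(2-\beta)$, there is an eigenvalue above one whenever $\beta>2$, however small $\alpha$ is. □

### B. The Algorithm

Time is divided into epochs of $T$ steps. Within the epoch starting at time $iT$, a subscript $t$ on the data or on the equilibrium stands for $iT+t$. From $\omega_0=(x_0,\lambda_0)$, perform for $t=0,\dots,T-1$

$$\begin{aligned}
\hat x_t&=x_t-\alpha\big[F_t(x_t)+A_t^\top\lambda_t\big],\\
\lambda_{t+1}&=\mathrm{proj}_+\big(\lambda_t+\beta\big[A_t(\hat x_t+c_t(\hat x_t-x_0))-b_t\big]\big),\\
x_{t+1}&=x_t-\alpha\big[F_t(\hat x_t)+A_t^\top\lambda_{t+1}\big].
\end{aligned}\tag{4}$$

The next epoch starts from

$$\omega^+=(1-\varepsilon)\omega_T+\frac\varepsilon T\sum_{t=1}^T\omega_t. \tag{5}$$

For $k=iT+t$ with $0\le t<T$, we denote $\omega_t$ by $\omega^k$. Throughout, the integer $T$ and the gain $\eta$ satisfy

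$$1\le T\le\chi,\qquad0<\eta\le\frac1{3(\kappa\chi+\chi^2/T)}, \tag{6}$$

so $\eta T\le1/3$. The remaining parameters are

$$\alpha=\frac\eta\mu,\quad\beta=\frac\alpha w,\quad\varepsilon=\frac{\eta T}{51},\quad c_t=\frac1{8\eta\kappa^2(T+t+1)}\quad(t\ge-1).$$

The primal updates and (5) split across the agents. A coordinator updates the coupling multipliers, and each agent updates those of its own local rows.

We summarize the full rank results informally.

**Theorem 1:** Let $\bar s=\infty$ and let Assumption 1 hold. With $T,\eta$ tuned to $\kappa,\chi,\theta$, and a universal constant $C$,

$$\|\omega^k-\omega_k^\star\|_\Psi\le2e^{-k/(CH)}\|\omega^0-\omega_0^\star\|_\Psi+CH\delta.$$

For $\kappa,\chi\ge2$, no deterministic first-order method with a bounded number of queries per step has a dimension-free bound with a smaller order of $H$ in either term.

## III. Contractivity Analysis

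We compare a run of (4) with a primed run, in one of two settings.

- **Setting E (equilibrium).** In step $t$, the primed run has state $\omega_t^\star$ and anchor $x_0'=x_t^\star$. By (2), this step leaves it at rest.
- **Setting C (contraction).** The primed run is another run of the same epoch. Here we assume $\bar s=\infty$, and that either all $F_t$ are affine or $\eta\le1/(64\kappa^2)$.

### A. Partial Contractivity of the Inner Steps

Fix a step $t$. Let $e,\hat e,e_+,u,u_+$ be the differences, unprimed minus primed, of $x_t,\hat x_t,x_{t+1},\lambda_t,\lambda_{t+1}$. Let $p,\hat p,p_+$ be the differences of $x_t-x_0$, $\hat x_t-x_0$, $x_{t+1}-x_0$. Let $f,\hat f$ be those of $F_t(x_t),F_t(\hat x_t)$. Put

$$h=\hat e-e=\hat p-p,\qquad g=e_+-\hat e=p_+-\hat p.$$

Finally, let $\pi=\langle s_t,\lambda_{t+1}\rangle\ge0$ in Setting E, and $\pi=0$ in Setting C.

**Lemma 1 (One step):** With $d=\eta\|\hat e\|^2+\eta\|g\|^2+2\alpha\pi$,

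$$\|(e_+,u_+)\|_\Psi^2+c_t\|p_+\|^2+d\le\|(e,u)\|_\Psi^2+c_{t-1}\|p\|^2.$$

*Proof:* Write $A=A_t$ and $c=c_t$. Since $e_+-e=p_+-p=-\alpha(\hat f+A^\top u_+)$,

$$\begin{aligned}
\|e_+\|^2&=\|e\|^2-2\alpha\langle\hat f+A^\top u_+,\hat e\rangle+\|g\|^2-\|h\|^2,\\
\|p_+\|^2&=\|p\|^2-2\alpha\langle\hat f+A^\top u_+,\hat p\rangle+\|g\|^2-\|h\|^2.
\end{aligned}$$

The dual update gives $u_+-u=\beta[A(\hat e+c\hat p)-(\nu-\nu')]$, with $\nu\in\mathrm N_+(\lambda_{t+1})$ and $\nu'\in\mathrm N_+(\lambda'_{t+1})$. We have $\langle\nu-\nu',u_+\rangle\ge\pi$. In Setting C this is monotonicity of $\mathrm N_+$. In Setting E it follows from $\langle\nu,u_+\rangle\ge0$, $\nu'=-s_t$ and (2). As $w\beta=\alpha$,

$$w\|u_+\|^2\le w\|u\|^2-w\|u_+-u\|^2+2\alpha\langle\hat e+c\hat p,A^\top u_+\rangle-2\alpha\pi.$$

Add the three relations with weights $1,c,1$. The terms containing $A$ cancel, and strong monotonicity yields

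$$\begin{aligned}
\|(e_+,u_+)\|_\Psi^2+c\|p_+\|^2\le{}&\|(e,u)\|_\Psi^2+c\|p\|^2-2\eta\|\hat e\|^2-2\alpha\pi-2\alpha c\langle\hat f,\hat p\rangle\\
&+(1+c)(\|g\|^2-\|h\|^2)-w\|u_+-u\|^2.
\end{aligned}\tag{7}$$

By $\|\hat f\|\le\ell\|\hat e\|$, Young's inequality and $\hat p=p+h$,

$$\begin{aligned}
-2\alpha c\langle\hat f,\hat p\rangle&\le\tfrac\eta4\|\hat e\|^2+8\eta\kappa^2c^2(\|p\|^2+\|h\|^2)\\
&\le\tfrac\eta4\|\hat e\|^2+(c_{t-1}-c)\|p\|^2+c\|h\|^2.
\end{aligned}\tag{8}$$

The last step uses $8\eta\kappa^2c^2=c/(T+t+1)$ and $c_{t-1}-c=c/(T+t)$.

Next, $\|\hat f-f\|\le\ell\|h\|+2\iota\ell\|\hat e\|$. In Setting E, or for affine $F_t$, this holds with $\iota=0$. Otherwise it holds with $\iota=1$, by the triangle inequality. Since $g=-\alpha(\hat f-f+A^\top(u_+-u))$,

$$\|g\|^2\le\eta^2\kappa^2\big(4\|h\|^2+4\chi^2w\|u_+-u\|^2+8\iota\|\hat e\|^2\big).$$

By (6),

$$4(2+c)\eta^2\kappa^2\chi^2\le8(\eta\kappa\chi)^2+\frac{\eta\chi^2}{2T}\le3\eta\kappa\chi+\frac{3\eta\chi^2}T\le1.$$

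If $\iota=1$, then also $8(2+c)\eta\kappa^2\le\frac14+\frac12$. Therefore

$$(2+c)\|g\|^2\le\|h\|^2+w\|u_+-u\|^2+\tfrac{3\eta}4\|\hat e\|^2. \tag{9}$$

Insert (8) and (9) in (7), and use $\eta\le1$. ■

We now write $\hat e_t,\hat f_t,g_t,\pi_t,d_t$ for the quantities of step $t$, and $e_{t+1},u_{t+1},p_{t+1}$ for its $e_+,u_+,p_+$. Let

$$D=c_{T-1}\|p_T\|^2+\sum_{t=0}^{T-1}d_t,\qquad\Delta=\sum_{t=0}^{T-1}\|\omega_{t+1}^\star-\omega_t^\star\|_\Psi.$$

In Setting E, put $M=\|\omega_0-\omega_0^\star\|_\Psi+\Delta$ and $\tilde\omega=\omega_T-\omega_T^\star$. In Setting C, put $M=\|\omega_0-\omega_0'\|_\Psi$ and $\tilde\omega=\omega_T-\omega_T'$.

**Lemma 2 (One epoch):** We have $\|\tilde\omega\|_\Psi^2+D\le M^2$, and $\|(e_t,u_t)\|_\Psi\le M$ for $1\le t\le T$. In Setting E, also $\|\omega_t-\omega_t^\star\|_\Psi\le M$ for $0\le t\le T$.

*Proof:* In Setting C, sum Lemma 1 over the steps, noting that $p=0$ in the first one. In Setting E, let

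$$V_t=\|\omega_t-\omega_t^\star\|_\Psi^2+c_{t-1}\|x_t-x_0\|^2+\sum_{j<t}d_j.$$

By Lemma 1, the expression for $V_{t+1}$ with $\omega_t^\star$ in place of $\omega_{t+1}^\star$ is at most $V_t$. Thus $\|(e_{t+1},u_{t+1})\|_\Psi^2\le V_t$. The triangle inequality also gives $\sqrt{V_{t+1}}\le\sqrt{V_t}+\|\omega_{t+1}^\star-\omega_t^\star\|_\Psi$. Hence $V_t\le M^2$ for all $t\le T$. ■

### B. Partial Contractivity of the Average

Lemma 2 holds however the constraints move, but $D$ does not explicitly contain the dual error. We recover this error from the total displacement $p_T$. Call an epoch *calm* if

$$\|A_t-A_0\|\le\sigma/2\quad\text{and}\quad\|s_t-s_0\|_\infty\le\bar s/2\qquad(0\le t<T).$$

Below, $\mathrm{av}$ denotes the average over $t=0,\dots,T-1$, and $(\bar e,\bar u)=\mathrm{av}(e_{t+1},u_{t+1})$.

**Lemma 3:** Suppose the epoch is calm and $M>0$. With $\varphi=\min\{1,r/M\}$,

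$$\|(\bar e,\bar u)\|_\Psi^2\le\Big(1-\frac\varphi2\Big)M^2+\frac{50}{\eta T}D.$$

*Proof:* For $u\in\mathbb R^m$, let $u^\circ$ be $u$ with the entries in $\mathcal J_0$ set to zero. Define

$$X=\frac{\|p_T\|}{\alpha\ell T},\quad Y=\mathrm{av}\|\hat e_t\|,\quad G=\mathrm{av}\|g_t\|,\quad Z=\frac L\ell\,\mathrm{av}\|u_{t+1}^\circ\|.$$

We first bound $Z$. If $\bar s=\infty$, then $Z=0$. Otherwise we are in Setting E. For $j\notin\mathcal J_0$, calmness gives $[s_t]_j\ge\bar s/2$, and so $[\lambda_t^\star]_j=0$. Hence $u_{t+1}^\circ=\lambda_{t+1}^\circ\ge0$ and $2\pi_t\ge\bar s\|u_{t+1}^\circ\|$. Lemma 2 gives $Z\le\chi M$, so

$$2\alpha\sum_t\pi_t\ge\eta Tr\chi Z\ge\eta T\varphi Z^2.$$

Moreover, $c_{T-1}\|p_T\|^2=\eta TX^2/16$. In both cases, Jensen's inequality gives

$$D\ge\eta T\varphi\,\big(X^2/16+Y^2+G^2+Z^2\big). \tag{10}$$

Summing the primal updates gives $p_T=-\alpha\sum_t(\hat f_t+A_t^\top u_{t+1})$, that is,

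$$A_0^\top\bar u=-\frac{p_T}{\alpha T}-\mathrm{av}\,\hat f_t-\mathrm{av}\,(A_t-A_0)^\top u_{t+1}.$$

By calmness and Lemma 2, $\|A_0^\top\bar u\|\le\ell(X+Y+M/2)$. Standing Assumption 3, applied to $\bar u-\bar u^\circ$, gives $\sigma\|\bar u\|\le\|A_0^\top\bar u\|+2L\|\bar u^\circ\|$. Also $\|\bar e\|\le Y+G$. By Cauchy–Schwarz and (10),

$$\|(\bar e,\bar u)\|_\Psi\le X+2Y+G+2Z+\frac M2\le5\sqrt{\frac D{\eta T\varphi}}+\frac M2.$$

Thus $\|(\bar e,\bar u)\|_\Psi^2\le50D/(\eta T\varphi)+M^2/2$. By Lemma 2, the left side is also at most $M^2$. Combine these two bounds with weights $\varphi$ and $1-\varphi$. ■

### C. Contractivity of the Full Iteration

**Theorem 2 (Contractivity):** Consider any epoch of (4)–(5), with parameters satisfying (6).

(i) Let $E=\|\omega_0-\omega_0^\star\|_\Psi$. Then $\|\omega^+-\omega_T^\star\|_\Psi\le E+2\Delta$. If the epoch is calm,

$$\|\omega^+-\omega_T^\star\|_\Psi\le E-\frac\varepsilon4\min\{E,r\}+2\Delta. \tag{11}$$

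(ii) Let $\bar s=\infty$, and let either all $F_t$ be affine or $\eta\le1/(64\kappa^2)$. Then $\omega_0\mapsto\omega^+$ is nonexpansive in $\|\cdot\|_\Psi$. If the epoch is calm, this map is $(1-\varepsilon/4)$-contractive.

*Proof:* Let $y=(1-\varepsilon)\tilde\omega+\varepsilon(\bar e,\bar u)$. Lemma 2 gives $\|y\|_\Psi\le M$. If the epoch is calm and $M>0$, convexity and Lemmas 2–3 give

$$\|y\|_\Psi^2\le(1-\varepsilon)(M^2-D)+\varepsilon\Big(1-\frac\varphi2\Big)M^2+\frac{50}{51}D\le\Big(1-\frac{\varepsilon\varphi}2\Big)M^2,$$

because $\varepsilon\le1/51$. Hence $\|y\|_\Psi\le M-\frac\varepsilon4\min\{M,r\}$, which also holds if $M=0$.

In Setting C, $y$ is the difference of the two outputs and $r=\infty$. This proves (ii). In Setting E,

$$\omega^+-\omega_T^\star=y+\varepsilon\,\mathrm{av}(\omega_t^\star-\omega_T^\star).$$

The last term has $\Psi$-norm at most $\Delta$, and $M=E+\Delta$. This proves (i). ■

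**Theorem 3 (Linear convergence and tracking):** Let Assumption 1 hold, and choose

$$T=\max\Big\{1,\Big\lfloor\min\Big\{\chi,\frac1{4\theta}\Big\}\Big\rfloor\Big\},\qquad\eta=\frac1{24H}.$$

Let $E_0=\|\omega^0-\omega_0^\star\|_\Psi$ and $\varphi_0=\min\{1,r/(4E_0)\}$. If $2040\,\delta\le\eta r$, then for all $k$

$$\|\omega^k-\omega_k^\star\|_\Psi\le2\exp\Big(-\frac{\varphi_0\eta k}{408}\Big)E_0+\frac{1020\,\delta}{\varphi_0\eta}. \tag{12}$$

Under full rank ($\bar s=\infty$), $\varphi_0=1$ and $\delta$ is unrestricted.

*Proof:* Since $T\ge\frac12\min\{\chi,1/(4\theta)\}$, we have $\kappa\chi+\chi^2/T\le8H$. So (6) holds.

If $T=1$, every epoch is calm. Otherwise $\theta T\le1/4$. The $v_k$ of a non-calm epoch sum to more than $1/2$. By (3), at most $2+j/2$ of any $j$ consecutive epochs are therefore non-calm.

Let $a=\varphi_0\varepsilon/4\le1/612$. Set $\rho_i=1-a$ if epoch $i$ is calm, and $\rho_i=1$ otherwise. Then

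$$\rho_i\rho_{i+1}\cdots\rho_{i+j-1}\le e^{-a(j/2-2)}\le1.01\,e^{-aj/2}. \tag{13}$$

Let $E_i$ be the error at the start of epoch $i$. If $E_i\le r/\varphi_0$, then $\min\{E_i,r\}\ge\varphi_0E_i$, and Theorem 2(i) gives $E_{i+1}\le\rho_iE_i+2T\delta$. If this recursion holds for all epochs before $i$, then (13) gives

$$E_i\le1.01\,e^{-ai/2}E_0+2.02\,T\delta\Big(1+\frac2a\Big)\le1.01\,e^{-ai/2}E_0+\frac{4.5\,T\delta}a. \tag{14}$$

We have $E_0\le r/(4\varphi_0)$ and $5T\delta/a=1020\delta/(\varphi_0\eta)\le r/(2\varphi_0)$. So (14) implies $E_i\le r/\varphi_0$, and it holds for all $i$ by induction.

For $k=iT+t$ with $0\le t<T$, Lemma 2 bounds the error by $E_i+T\delta$. Since $ai/2\ge\varphi_0\eta k/408-a/2$, (12) follows. ■

*Remark 2 (Comparison):* Consider a fixed full rank game, with $L=\|A\|$ and $\sigma^2=\lambda_{\min}(AA^\top)$. The rate $\rho$ in [1, Theorem 2] satisfies $1-\rho^2\le\min\{2\mu/\zeta,\sigma^2/\zeta^2\}$, where the stepsize condition forces $\zeta\ge\max\{\ell^2/(2\mu),2L\}$. Hence

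$$1-\rho^2\le\min\{4/\kappa^2,\ 1/(4\chi^2)\}.$$

With $T=\lfloor\chi\rfloor$, Theorem 2(ii) halves the distance between any two trajectories in $O(\kappa^2+\kappa\chi)$ steps. Theorem 3 halves the distance to the equilibrium in $O(\kappa\chi)$ steps. The price is a second pseudogradient evaluation per step and larger numerical constants, which we have not optimized. □

*Remark 3 (Local constraints):* If $\bar s<\infty$ and $\delta=0$, the factor $\varphi_0$ matters only initially. By (11), each calm epoch lowers the error by at least $\varepsilon r/16$ while it exceeds $r/4$. After $O(H(1+E_0/r))$ steps, (12) therefore applies with $\varphi_0=1$. □

## IV. Stochastic Case

As in [1], let the costs be expected values, and let the pseudogradients be estimated from $S_k$ samples at time $k$. The sequence of games and the initial point are deterministic.

**Assumption 2 (Variance reduction):** There are $\nu_1,\nu_2\ge0$ such that each evaluation $F_k(y)$ in (4) has an error whose second moment, conditional on the past, is at most $(\nu_1\|y-x_k^\star\|^2+\nu_2)/S_k$. □

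**Theorem 4:** Let $\bar s=\infty$, let Assumptions 1–2 hold, and take $T,\eta$ as in Theorem 3. Suppose $S_k\ge\varrho^{-2k}$ for some $\varrho\in(0,1)$. For every $\bar\rho\in(\max\{e^{-\eta/408},\varrho\},1)$, there is $\bar C$ such that, for all $k$,

$$\big(\mathbb E\|\omega^k-\omega_k^\star\|_\Psi^2\big)^{1/2}\le\bar C\bar\rho^{\,k}+1020\,\delta/\eta.$$

*Proof:* Let $E_i$ be the $L^2$ error at the start of epoch $i$, and let $C$ denote constants independent of $i$. Compare this epoch with a noise-free epoch from the same starting point. All operations are Lipschitz, uniformly in time. So each computed point differs from its noise-free counterpart by at most $C$ times the sum of the norms of the preceding sampling errors in the epoch.

By Lemma 2, the noise-free points $x_t,\hat x_t$ are within $C(1+E_i)$ of $x_t^\star$ in $L^2$. By Assumption 2, $S_k\ge1$, and induction over the $2T$ evaluations, so are the noisy ones. Each sampling error thus has $L^2$ norm at most $C(1+E_i)\varrho^{iT}$. Theorem 2(i) and Minkowski's inequality give

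$$E_{i+1}\le\rho_iE_i+2T\delta+C(1+E_i)\varrho^{iT},$$

with $\rho_i$ as in (13).

Since $\rho_i\ge1/2$ and $\sum_i\varrho^{iT}<\infty$, products of consecutive factors $\rho_i+C\varrho^{iT}$ satisfy (13) with a larger constant. Hence $E_i$ is bounded, and the last term is at most $C\varrho^{iT}$. Unrolling as in (14) adds at most $C\bar\rho^{\,iT}$ to that bound. Within the epoch, the error is at most $E_i+T\delta+C\varrho^{iT}$, which proves the claim. ■

## V. Worst-Case Examples

A *deterministic first-order method* makes $q$ adaptive queries $(x,\lambda)$ at each time $j$. Each query returns $F_j(x)$, $A_jx$, $A_j^\top\lambda$ and $b_j$. The output $\omega^k$ is any function of the answers received before time $k$. The method may know $\omega^0$ and all the constants. Algorithm (4)–(5) has $q=3$.

**Theorem 5 (Lower bound):** Fix $\mu,\ell,\sigma,L$ with $\kappa,\chi\ge2$. Fix $\theta\in[0,1]$, integers $q,k\ge1$, and $a_0,\dots,a_k\ge0$. There are dimensions $n,m$ and a point $\omega^0$ with the following property. For every deterministic first-order method, some sequence of games with affine pseudogradients satisfies Standing Assumptions 1–3 with $\bar s=\infty$, the speed bound in (3), and

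$$\omega_j^\star=\omega^0+a_{\min\{j,k\}}\,\zeta^\star\quad\text{for all }j,\ \text{ with }\|\zeta^\star\|_\Psi=1,$$

while

$$\|\omega^k-\omega_k^\star\|_\Psi\ge\frac{a_k}{32}\exp\Big(-\frac{55q^2k}H\Big). \tag{15}$$

The same bound holds for $\|x^k-x_k^\star\|$, with $1/32$ replaced by a positive constant depending only on $\mu,\ell,\sigma,L,\theta,q$.

For fixed $q$, the choice $a_j\equiv1$ shows that the exponent in (12) has optimal order. The choice $a_j=j\delta$, $k=\lceil H\rceil$ gives a tracking error $\Omega(H\delta)$, even from an exact start. Together with Theorem 3, this proves Theorem 1.

### A. Reduction to Linear Algebra

We use a resisting rotation argument in the style of [16]. A *template* consists of:

- a matrix $P$ with $\|P\|\le\ell$ and $\langle Px,x\rangle\ge\mu\|x\|^2$ for all $x$;
- full row rank matrices $K_0,\dots,K_{k-1}$, with singular values in $[\sigma,L]$, that obey the speed bound;
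- a nonzero vector $\zeta=(\zeta_x,\zeta_\lambda)$;
- nested primal subspaces $X_0\subseteq\dots\subseteq X_{qk}$ and dual subspaces $Y_0\subseteq\dots\subseteq Y_{qk}$.

For $0\le l<qk$ and $j=\lfloor l/q\rfloor$, we require

$$\begin{aligned}
PX_l+K_j^\top Y_l&\subseteq X_{l+1},&K_jX_l&\subseteq Y_{l+1},\\
P\zeta_x+K_j^\top\zeta_\lambda&\in X_{l+1},&K_j\zeta_x&\in Y_{l+1}.
\end{aligned}\tag{16}$$

**Lemma 4:** Given a template, scaled so that $\|\zeta\|_\Psi=1$, every method admits games of the form described in Theorem 5 with

$$\|x^k-x_k^\star\|\ge a_k\,\mathrm{dist}(\zeta_x,X_{qk}),\qquad\|\lambda^k-\lambda_k^\star\|\ge a_k\,\mathrm{dist}(\zeta_\lambda,Y_{qk}).$$

*Proof:* Set $K_j=K_{k-1}$ and $a_j=a_k$ for $j\ge k$. Append orthonormal directions $o_0,\dots,o_{qk+1}$ to both spaces. Extend $P$ by $\mu I$, each $K_j$ by $\sigma I$, and $\zeta$ by zero. Let $\omega^0=(0,\Lambda\mathbf 1)$, with $\Lambda=\max_ja_j\|\zeta_\lambda\|$. For orthogonal $U,V$ with $Vo_0=\mathbf 1/\sqrt m$, define

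$$\begin{gathered}
A_j=VK_jU^\top,\qquad x_j^\star=a_jU\zeta_x,\qquad\lambda_j^\star=\Lambda\mathbf 1+a_jV\zeta_\lambda\ge0,\\
b_j=A_jx_j^\star,\qquad F_j(x)=UPU^\top(x-x_j^\star)-A_j^\top\lambda_j^\star.
\end{gathered}$$

Then (2) holds. Each $F_j$ is the pseudogradient of a game with scalar actions and quadratic costs. These costs are convex in the own action, because $UPU^\top$ has a positive diagonal. The other assumptions are inherited from the template.

We construct $U,V$ as the method runs. Let $\hat X_l=X_l\oplus\mathrm{span}(o_0,\dots,o_l)$, and define $\hat Y_l$ likewise. Number the queries from zero. Suppose that, before query $l$, $U$ and $V$ are fixed isometries on $\hat X_l$ and $\hat Y_l$, and that these restrictions determine all earlier answers.

Given the query $(x,\lambda)$, choose a unit vector $Uo_{l+1}\perp U\hat X_l$ such that $x\in U(\hat X_l\oplus\mathbb Ro_{l+1})$. Choose $Vo_{l+1}$ likewise for $\lambda$. Then extend $U,V$ isometrically to $\hat X_{l+1},\hat Y_{l+1}$. By (16) and $K_j^\top V^\top\mathbf 1=\sigma\sqrt m\,o_0$, the answer depends only on these restrictions. This continues the induction.

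Finally, choose $Uo_{qk+1}$ and $Vo_{qk+1}$ in the same way for the output, and complete $U,V$ arbitrarily. Apart from appended directions, $U^\top x^k$ lies in $X_{qk}$ and $V^\top\lambda^k$ lies in $Y_{qk}$. The bounds follow. ■

### B. A Fixed Game

The first template adapts the path constructions of [10], [17].

**Lemma 5:** There is a template with constant $K_j$ and

$$\mathrm{dist}(\zeta_x,X_{qk})\ge\tfrac1{32}e^{-6qk/(\kappa\chi)}\|\zeta\|_\Psi.$$

*Proof:* Let $p=\lfloor\chi/2\rfloor$ and $R=\lceil qk/(p+2)\rceil$. Take $2R$ segments of $3p$ coordinates. Divide each into a head, a middle and a tail, all of length $p$. Let $K$ be $L/2$ times the matrix of consecutive differences within each segment. Its singular values are $L\sin(\pi j/(6p))$ for $1\le j<3p$. They lie in $[L/(2p),L]\subseteq[\sigma,L]$.

Let $\rho\in(0,1)$ solve $\rho^{-1}-\rho=3\mu/(\ell-\mu)$. Since $\kappa\ge2$, we have $\ln(1/\rho)\le3/\kappa$. Put $P=\mu I+(\ell-\mu)S$, where

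$$(Sx)_{\mathrm{tail}\,i}=x_{\mathrm{head}\,i+1},\qquad(Sx)_{\mathrm{head}\,i+1}=-x_{\mathrm{tail}\,i}\qquad(1\le i<2R),$$

$(Sx)_{\mathrm{tail}\,2R}=\rho\,x_{\mathrm{tail}\,2R}$, and all other entries vanish. The matrix $S$ is monotone and $\|S\|\le1$, so $P$ is admissible.

Let $\zeta_x$ equal $\rho^i$ on segment $i$, so $K\zeta_x=0$. Let $f$ equal $\ell-\mu$ on the first head and zero elsewhere. On segment $i$, the entries of $P\zeta_x-f$ sum to

$$p\big(3\mu\rho^i+(\ell-\mu)(\rho^{i+1}-\rho^{i-1})\big)=0.$$

Hence $P\zeta_x+K^\top\zeta_\lambda=f$ for some $\zeta_\lambda$. We have $\|\zeta_x\|\ge\sqrt{3p}\,e^{-3/2}\ge\sqrt p/3$. Therefore $\sqrt w\|\zeta_\lambda\|\le\sqrt p+\|\zeta_x\|\le4\|\zeta_x\|$, and $\|\zeta\|_\Psi\le5\|\zeta_x\|$.

Group the coordinates, in order, into levels: each head, each single middle coordinate, and each tail is one level. Both $P$ and $K^\top K$ couple only equal or adjacent levels. Let $X_l$ be spanned by the first $l$ levels, and let $Y_l=KX_l$. Then (16) holds. The space $X_{qk}$ is supported on the first $R$ segments, so

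$$\mathrm{dist}(\zeta_x,X_{qk})^2\ge\frac{\rho^{2R}}{1+\rho^{2R}}\|\zeta_x\|^2\ge\frac{\rho^{2R}}{50}\|\zeta\|_\Psi^2.$$

To conclude, use $R\le1+2qk/\chi$ and $e^{-3/2}/\sqrt{50}\ge1/32$. ■

### C. A Switching Game

In the second template, each switch moves the undiscovered part of the equilibrium to the end of a new chain.

**Lemma 6:** If $\theta\chi\ge14q$, there is a template with

$$\frac{\mathrm{dist}(\zeta_x,X_{qk})}{\|\zeta_x\|}=\frac{\mathrm{dist}(\zeta_\lambda,Y_{qk})}{\|\zeta_\lambda\|}\ge e^{-1/2}\exp\Big(-\frac{48q^2k}{\theta\chi^2}\Big),$$

in which $\|\zeta_\lambda\|/\|\zeta_x\|$ does not depend on $k$.

*Proof:* Let $\tau=\lceil1/\theta\rceil\le2/\theta$, $Q=q\tau$, $R=\lceil k/\tau\rceil$ and $\xi=\sqrt{48Q}/\chi$. The hypothesis gives $Q\xi^2\le1$.

Let $B\in\mathbb R^{(Q+1)\times(Q+1)}$ be lower bidiagonal, with diagonal $(1,\dots,1,\xi)$ and subdiagonal entries $-1$. Then $\|B\|\le2$, and the Frobenius norm of the inverse gives

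$$\|B^{-1}\|^2\le\frac{Q(Q+1)}2+\frac{Q+1}{\xi^2}\le\frac{3Q}{\xi^2}=\frac{\chi^2}{16}.$$

Let $y=(\xi,\dots,\xi,1)$. Let $\Sigma$ be the diagonal matrix with $\Sigma y=B^{-\top}y$, and put $G=\Sigma B$. Then $G$ is lower bidiagonal and $G^\top y=y$. Both $By$ and $Gy$ are supported on the first coordinate.

Set $\rho=(1+Q\xi^2)^{-1/2}$. Let $z\in\mathbb R^{RQ+1}$ consist of $R$ blocks of length $Q$, with entries $\xi\rho^i$ in block $i$, followed by a last entry $\rho^R$. Let $z_{>i}$ be $z$ with its first $i$ blocks set to zero. Backward induction gives $\|z_{>i}\|=\rho^i$, so $\|z\|=1$.

Let $W_i$ have as orthonormal basis the coordinate vectors of block $i$, followed by $z_{>i}/\rho^i$. In this basis, the projection of $z$ onto $W_i$ is $\rho^iy$. The rest of $z$ lies in the earlier blocks. Let $B_i$ act as $B$ on $W_i$ and as the identity on $W_i^\perp$. Let $G_i$ act as $G$ on $W_i$ and as zero on $W_i^\perp$.

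With $\gamma=1/(\chi\|G\|)$, define for $(i-1)\tau\le j<i\tau$

$$K_j=\frac L3\begin{bmatrix}B_i&0\\-\gamma G_i&B_i^\top\end{bmatrix},\quad P=\mu I,\quad\zeta_x=\begin{bmatrix}z\\0\end{bmatrix},\quad\zeta_\lambda=\frac{3\mu}{L\gamma}\begin{bmatrix}0\\z\end{bmatrix}.$$

The singular values of $K_j$ lie between $\frac L3(\frac4\chi-\frac1\chi)=\sigma$ and $\frac L3(2+\frac1\chi)\le L$. Switches are $\tau$ steps apart, so the speed bound holds. The ratio $\|\zeta_\lambda\|/\|\zeta_x\|=3\mu/(L\gamma)$ is independent of $k$.

Let $Z_l$ be spanned by the first $l$ coordinates, and put $X_l=Y_l=Z_l\times Z_l$. The queries in period $i$ have $(i-1)Q\le l<iQ$. For these $l$, the matrices $B_i,G_i$ and their transposes map $Z_l$ into $Z_{l+1}$. Moreover,

$$K_j\zeta_x=\frac L3\begin{bmatrix}B_iz\\-\gamma G_iz\end{bmatrix},\qquad P\zeta_x+K_j^\top\zeta_\lambda=\mu\begin{bmatrix}z-G_i^\top z\\B_iz/\gamma\end{bmatrix}.$$

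By the properties of $y$, all four blocks lie in $Z_{(i-1)Q+1}$. This proves (16).

Since $qk\le RQ$, both ratios in the statement equal

$$\mathrm{dist}(z,Z_{qk})\ge\rho^R\ge e^{-RQ\xi^2/2}\ge e^{-1/2}e^{-24q^2\tau k/\chi^2}.$$

Use $\tau\le2/\theta$ to conclude. ■

*Proof of Theorem 5:* If $\theta\chi\le7q\kappa$, then $H\le8q\kappa\chi$, and we apply Lemmas 4 and 5. Otherwise $\theta\chi\ge14q$ and $H\le\frac87\theta\chi^2$, and we apply Lemmas 4 and 6. Both cases give (15). The primal bound holds with constant $1/32$ in the first case and $e^{-1/2}\|\zeta_x\|/\|\zeta\|_\Psi$ in the second. ■

## VI. Extensions and Outlook

For strongly monotone games with time-varying full rank inequality constraints, $\kappa\chi+\theta\chi^2$ is the optimal dimension-free order of both the convergence time and the tracking gain of deterministic first-order methods. The same algorithm handles polyhedral local constraints when the nearly active rows are uniformly independent and the drift is small.

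Some questions remain. Local constraints are dualized here, so the iterates need not satisfy them, and we do not treat projections onto general convex local sets. The tuning requires bounds on the problem constants, including $\theta$. Finally, the lower bound uses matrices that jump. We do not know whether a better rate is possible for the subclass in which every increment $A_{k+1}-A_k$ is small.
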